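# An elementary proof of the approximation theorem for zero-sum continuous-time Markov games with average payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenzo, Hernández-Noriega and Prieto-Rumeau approximated the average value of a denumerable zero-sum continuous-time Markov game by the values of finite games. We give a short proof of their convergence theorem, with an explicit error bound. The hypotheses are two drift inequalities, a payoff dominated by the first Lyapunov function $w$, compact action sets, continuous data, and accessibility of one state under all pure stationary strategies. One estimate, obtained from the minimum of two functions, gives the existence of the value, the convergence and the rate. If $w^\delta$ has geometric drift for some $\delta>1$ and the action grids are fine enough, the error at truncation level $n$ is $O(w(n)^{1-\delta})$. This exponent cannot be improved in general.

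*Keywords:* Zero-sum Markov games; Average payoff; Finite approximation; Lyapunov function

## 1. Introduction

The subject of this note is a zero-sum continuous-time Markov game $\mathcal G$ with long-run average payoff, countably many states, compact action sets, and possibly unbounded rates. Under drift, continuity and ergodicity conditions, its value is characterized by an optimality equation [3]. Building on this theory, Lorenzo, Hernández-Noriega and Prieto-Rumeau [8] truncated the state space and replaced the action sets by finite grids. They proved that the values of the resulting games $\mathcal G_n$ converge to the value of $\mathcal G$, with explicit rates. We give a new proof of this result. Their policy iteration algorithm for solving $\mathcal G_n$ is a separate matter and is not discussed.

Our proof solves only the finite games. We construct a function $\ell$ that dominates their bias functions $h_n$ and that satisfies the optimality inequality away from state $0$, whatever the players do. We then add to $h_n$ a small multiple of a Lyapunov function $W$ and take the minimum with $\ell$. This minimum equals $\ell$ beyond the truncation level, and it satisfies the optimality inequality of $\mathcal G$ at every state, up to a small constant.

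The only tools are Dynkin's formula, the minimax theorem for matrices and Brouwer's theorem. We do not use the optimality equation of $\mathcal G$, discounted games, invariant measures or uniform exponential ergodicity. The existence of the value of $\mathcal G$ is one of the conclusions.

Finite approximations of average reward control models are studied in [10,11], and those of discounted games in [12,14]. For uncontrolled chains, see [9] for error bounds through the Poisson equation, and [7] for general truncations under Lyapunov conditions. The individual devices used below are classical. The function $\ell$ is a Lyapunov function in the sense of Hordijk [6], and passing from a finite exceptional set to a single state is a theme of [2]. Taking the minimum of supersolutions is standard in potential theory and for viscosity solutions [1]. The optimality equation of a finite irreducible game goes back to [5], and Brouwer's theorem was applied to average optimality equations in [13]. Our contribution is to combine these devices into a direct proof.

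One qualification concerns the comparison with [8]. The copy available to the present author ends at the definition of the average payoff, before the approximation theorem is stated. Assumption 2.1 below is taken from that text, and the other hypotheses are weak forms of those announced in its introduction. The form of the grid condition in Corollary 3.3, and the order $w(n)^{2-\delta}$ with $\delta>2$ for the earlier rate, are recalled from this line of work and have not been checked against [8]. Partly for this reason, we allow an arbitrary rule for redirecting the jumps that leave the truncated space.

We write $\mathbf I_D$ for the indicator of a set $D$, and $\vee$, $\wedge$ for maximum and minimum. Section 2 contains the model and three lemmas. Section 3 defines the finite games and proves the theorem. Section 4 treats a population system and shows that the exponent in the rate is sharp.

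## 2. Definitions, assumptions, and preliminary results

The state space is $S=\{0,1,2,\dots\}$. In state $i$, the players choose actions $a$ and $b$ from nonempty subsets $A(i)$ and $B(i)$ of Borel spaces with metrics $d_A$ and $d_B$. Player 2 pays player 1 at rate $r(i,a,b)$, and the state jumps to $j\ne i$ at rate $q_{ij}(a,b)\ge0$. We suppose that $\sum_jq_{ij}(a,b)=0$ and $q(i):=\sup_{a,b}|q_{ii}(a,b)|<\infty$. Put
$$Qu(i,a,b)=\sum_{j\in S}q_{ij}(a,b)u(j)=\sum_{j\neq i}q_{ij}(a,b)\,\big(u(j)-u(i)\big).$$
An inequality in which the state or the actions are omitted holds for all their admissible values. The second expression for $Qu$ gives the comparison principle:
$$\text{if } u-v \text{ attains its maximum at } i,\text{ then } Qu(i,a,b)\le Qv(i,a,b).\tag{2.1}$$

**Assumption 2.1.** There are a nondecreasing function $w:S\to[1,\infty)$ tending to infinity, a finite set $D$, and constants $c_1,M>0$ and $d_1\ge0$ such that
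$$Qw\le-c_1w+d_1\mathbf I_D\qquad\text{and}\qquad |r|\le Mw.$$

The further condition $q(i)\le w(i)$ of [8] will not be needed.

**Assumption 2.2.**

(i) The sets $A(i)$ and $B(i)$ are compact, and $r(i,\cdot,\cdot)$ and $q_{ij}(\cdot,\cdot)$ are continuous.

(ii) For every choice of actions $(a_i,b_i)_{i\in S}$, state $0$ is accessible from every state in the chain with rates $q_{ij}(a_i,b_i)$.

(iii) There are $W:S\to[1,\infty)$ and $c_2,d_2>0$ such that
$$QW\le-c_2W+d_2\qquad\text{and}\qquad \sigma_n:=\sup_{j>n}\frac{w(j)}{W(j)}\to0 .$$

Both assumptions are in force throughout. Condition (ii) holds if the chain is irreducible under every pair of stationary strategies.

**Remark 2.3.** Condition (iii) follows from the customary drift inequality for $w^2$, whatever the sign of its coefficient. More generally, let $w'\ge1$ satisfy $w/w'\to0$ and $Qw'\le c'w'$. Put $W=w^{1-s}(w')^s$ with $0<s<1$. The arithmetic–geometric mean inequality gives
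$$\frac{W(j)}{W(i)}\le(1-s)\frac{w(j)}{w(i)}+s\frac{w'(j)}{w'(i)},$$
with equality at $j=i$. By (2.1), $QW/W\le-(1-s)c_1+sc'+d_1\mathbf I_D$. This yields (iii) for small $s$.

A Markov strategy prescribes a probability measure on the player's action set for each state and time, measurably in time. It is stationary if it does not depend on time. A stationary strategy written in place of an action denotes integration over that action. A pair $(\pi^1,\pi^2)$ of Markov strategies and an initial state $i$ determine the minimal jump process $x(t)$ with the averaged rates. In time integrals, $r$ and $Qv$ are evaluated at $x(t)$ and averaged over the current mixed actions.

Let $S_m=\{0,\dots,m\}$ with $m\ge i$, and let $T_m$ be the minimum of $T>0$ and the exit time from $S_m$. We use Dynkin's formula in the form
$$E\,v(x(T_m))=v(i)+E\int_0^{T_m}Qv\,dt\qquad\text{when } v/w \text{ is bounded}.\tag{2.2}$$
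It applies because $\sum_j|q_{kj}|w(j)\le d_1+2q(k)w(k)$ is bounded for $k\in S_m$. Taking $v=w$ shows that the probability of leaving $S_m$ by time $T$ is at most $(w(i)+d_1T)/w(m)$. Hence there is no explosion and $T_m\uparrow T$. The same formula then gives
$$c_1E\int_0^Tw(x(t))\,dt\le w(i)+d_1T.\tag{2.3}$$
The average payoff
$$J(i,\pi^1,\pi^2)=\limsup_{T\to\infty}\frac1TE\int_0^Tr\,dt$$
is therefore well defined, and $|J|\le Md_1/c_1$. The lower and upper values are $\underline V=\sup_{\pi^1}\inf_{\pi^2}J$ and $\overline V=\inf_{\pi^2}\sup_{\pi^1}J$. The game has a value if they agree, and a strategy is then optimal if it guarantees that value from every initial state.

The first lemma is the usual verification argument.

**Lemma 2.4.** *Let $u$ be bounded below, with $u/w$ bounded, and let $\pi^2$ be stationary. If a constant $g$ satisfies $(r+Qu)(i,a,\pi^2)\le g$ for all $i$ and $a$, then $J(i,\pi^1,\pi^2)\le g$ for all $i$ and $\pi^1$.*

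**Proof.** By (2.2), $E\int_0^{T_m}(r-g)\,dt\le u(i)-\inf u$. Let $m\to\infty$, using (2.3) for domination. Then divide by $T$ and let $T\to\infty$. ∎

Our assumptions are unchanged if the players are interchanged and $r$ is replaced by $-r$. An upper bound for that game bounds from below the lower limit of the original averages, and hence $J$. This is what "by symmetry" will mean.

**Lemma 2.5.** *There is a finitely supported $f:S\to[0,\infty)$ such that $Qf\ge\mathbf I_D$ on $S\setminus\{0\}$.*

**Proof.** Call a state $k$ *good* if some finitely supported $f_k\ge0$ satisfies $Qf_k\ge\mathbf I_{\{k\}}$ on $S\setminus\{0\}$. State $0$ is good, with $f_0=0$.

Suppose that $i$ is not good. Let $N$ be a finite set of good states, and put $\eta=\min_{a,b}\sum_{k\in N}q_{ik}(a,b)$. Then
$$Q\mathbf I_N\ge\eta\,\mathbf I_{\{i\}}-\sum_{k\in N}q(k)\mathbf I_{\{k\}}.$$
If $\eta$ were positive, the function
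$$f_i=\frac1\eta\Big(\mathbf I_N+\sum_{k\in N}q(k)f_k\Big)\tag{2.4}$$
would make $i$ good. So $\eta=0$ for every $N$. By the finite intersection property, some pair $(a_i,b_i)$ satisfies $q_{ik}(a_i,b_i)=0$ for all good $k$.

If such actions are chosen at every state that is not good, none of these states can reach $0$. By Assumption 2.2(ii), all states are therefore good. Take $f=\sum_{k\in D}f_k$. ∎

The proof remains valid if "good" means that $f_k$ is obtained from $f_0=0$ by finitely many uses of (2.4). Thus $f$ can be computed from the data. If $D=\{0\}$, then $f=0$.

Define
$$R=1+\frac{Md_1}{c_1},\qquad \ell=\frac{M+R}{c_1}\big(w+d_1(\max f-f)\big),\qquad C=1\vee\frac{(M+R)(1+d_1\max f)}{c_1}.$$
Then $0<\ell\le Cw$. Away from $0$ we have $Q\ell\le-(M+R)w$, and so
$$|r|+Q\ell\le-R\quad\text{on }S\setminus\{0\}.\tag{2.5}$$
Fix $n_0\ge1$ such that $f(j)=0$ and $W(j)\ge2W(0)$ for all $j\ge n_0$. Then
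$$\ell(k)\le\ell(j)\quad\text{whenever }k\le j\text{ and }j\ge n_0.\tag{2.6}$$

The next lemma is the main step. It says that the optimality inequality needs to be checked only approximately, and only on the set
$$F_\varepsilon=\{i\in S:\ \varepsilon\,(W(i)-W(0))\le2\ell(i)\},\qquad\varepsilon>0.$$
This set is finite because $\ell/W\to0$.

**Lemma 2.6.** *Let $g\ge-R$, let $h:S\to\mathbb R$ satisfy $h(0)=0$ and $|h|\le\ell$, and let $\pi^2$ be stationary. Suppose that*
$$(r+Qh)(i,a,\pi^2)\le g+c_2\varepsilon W(i)\qquad\text{for all } i\in F_\varepsilon,\ a\in A(i).$$
*Then $J(i,\pi^1,\pi^2)\le g+d_2\varepsilon$ for all $i$ and $\pi^1$.*

**Proof.** Put
$$v=h+\varepsilon\,(W-W(0)),\qquad u=v\wedge\ell.$$
If $v(i)\le\ell(i)$, then $i\in F_\varepsilon$ and $u-v$ is maximal at $i$. By (2.1), at $(i,a,\pi^2)$ we have
$$r+Qu\le r+Qh+\varepsilon QW\le g+d_2\varepsilon.$$
If $v(i)>\ell(i)$, then $i\ne0$ and $u-\ell$ is maximal at $i$. By (2.1) and (2.5),
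$$r+Qu\le r+Q\ell\le-R\le g.$$
Since $u=\ell$ outside the finite set $F_\varepsilon$, Lemma 2.4 applies to $u$. ∎

## 3. Finite state and action approximations

### 3.1. The games $\mathcal G_n$

For $n\ge1$, the game $\mathcal G_n$ has state space $S_n$, payoff rate $r$, and nonempty finite action sets $A_n(i)\subseteq A(i)$ and $B_n(i)\subseteq B(i)$. Let $\rho_n(i)$ be the larger of the Hausdorff distances from $A_n(i)$ to $A(i)$ and from $B_n(i)$ to $B(i)$. We require that $\rho_n(i)\to0$ for each $i$. Such grids exist by compactness.

Jumps that leave $S_n$ are redirected into $S_n$ in any manner. That is, the rates $q^n_{ij}(a,b)$ are defined for $i,j\in S_n$ and all $(a,b)\in A(i)\times B(i)$, and satisfy
$$q^n_{ij}\ge q_{ij},\qquad\sum_{j\in S_n}q^n_{ij}=0 .$$
The *standard truncation* sends these jumps to $n$, so that $q^n_{ij}=q_{ij}$ for $j<n$ and $q^n_{in}=\sum_{j\ge n}q_{ij}$.

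Let $Q^n$ be the corresponding operator, which also satisfies (2.1). The nonnegative numbers $q^n_{ik}-q_{ik}$, $k\in S_n$, add up to $\sum_{j>n}q_{ij}$. Hence
$$Q^nv\le Qv\ \text{ on }S_n\qquad\text{if } v(k)\le v(j)\text{ for all }k\le n<j.\tag{3.1}$$
This applies to $w$ and, by (2.6), to $\ell$ when $n\ge n_0$.

We measure the error due to the grids by
$$\Delta_n(i)=\sup\Big\{|r(i,a,b)-r(i,a',b')|+\sum_{j\in S_n}|q^n_{ij}(a,b)-q^n_{ij}(a',b')|\,w(j)\Big\},$$
where the supremum is over pairs in $A(i)\times B(i)$ with $d_A(a,a')+d_B(b,b')\le\rho_n(i)$.

Set $q^n_{ij}=0$ for $j>n$. For $n\ge i$, Assumption 2.2(iii) gives
$$\sum_{j\in S}|q^n_{ij}-q_{ij}|\,w(j)\le2\sum_{j>n}q_{ij}w(j)\le2\sigma_n\big(d_2+q(i)W(i)\big).\tag{3.2}$$
The tail bound shows that $(a,b)\mapsto(q_{ij}(a,b)w(j))_{j\in S}$ is continuous into the space of summable sequences. By compactness, this map and $r(i,\cdot,\cdot)$ are uniformly continuous. Together with (3.2), this gives
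$$\Delta_n(i)\to0\quad\text{for each }i.\tag{3.3}$$

**Lemma 3.1.** *Let $n\ge n_0$. There are $V_n^*\in[-R,R]$ and $h_n:S_n\to\mathbb R$, with $h_n(0)=0$ and $|h_n|\le\ell$, such that the matrix game $(r+Q^nh_n)(i,\cdot,\cdot)$ on $A_n(i)\times B_n(i)$ has value $V_n^*$ for every $i\in S_n$. The game $\mathcal G_n$ has the constant value $V_n^*$, and both players have optimal stationary strategies.*

**Proof.** Let $\Phi_i(h)$ be the value of the matrix game $(r+Q^nh)(i,\cdot,\cdot)$. It is continuous in $h$, and it lies between the smallest and largest entries. Let $g(h)$ be the point of $[-R,R]$ nearest to $\Phi_0(h)$. Choose $\tau>0$ so small that all the matrices $I+\tau Q^n$ are nonnegative. On the box $X=\{h\in\mathbb R^{S_n}:h(0)=0,\ |h|\le\ell\}$, define
$$\Psi h(0)=0,\qquad\Psi h(i)=h(i)+\tau\big(\Phi_i(h)-g(h)\big)\quad(1\le i\le n).$$
At a state $i\neq0$, (2.5) and (3.1) give
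$$|h+\tau(r+Q^nh)|\le\ell+\tau(|r|+Q^n\ell)\le\ell-\tau R .$$
So $\Psi$ maps $X$ into itself, and it has a fixed point $h$ by Brouwer's theorem. Thus $\Phi_i(h)=g(h)$ for $i\ne0$.

If $\Phi_0(h)>R$, then $\Phi_i(h)\ge R$ for every $i$. But at a state that maximizes $h-(M/c_1)w$, (2.1) and (3.1) give
$$r+Q^nh\le Mw+(M/c_1)Qw\le Md_1/c_1<R,$$
a contradiction. The case $\Phi_0(h)<-R$ is excluded in the same way, using $-h$ and $-r$. Hence $\Phi_0(h)=g(h)$ as well, and we take $h_n=h$ and $V_n^*=g(h)$.

By Lemma 2.4 applied to $\mathcal G_n$, and by symmetry, each player guarantees $V_n^*$ by using optimal mixed actions of the matrix games. ∎

### 3.2. Convergence of the values

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\mathcal G_n$ be as in Section 3.1.*

*(i) The game $\mathcal G$ has a constant value $V^*$, and $V_n^*\to V^*$.*

*(ii) For every $n\ge n_0$,*
$$|V_n^*-V^*|\le Cd_2\,\max\Big\{4\sigma_n,\ \max_{i\in S_n}\frac{\Delta_n(i)}{c_2W(i)}\Big\}.\tag{3.4}$$

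**Proof.** Let $n\ge n_0$ and $\varepsilon>0$ satisfy
$$F_\varepsilon\subseteq S_n\qquad\text{and}\qquad C\Delta_n(i)\le c_2\varepsilon W(i)\ \text{ for all }i\in F_\varepsilon.\tag{3.5}$$
Let $\pi^2$ use optimal mixed actions of the matrix games of Lemma 3.1 on $S_n$, and arbitrary fixed actions elsewhere. Put $h=h_n$ on $S_n$ and $h=-\ell$ elsewhere. By (2.6), we may apply (3.1) to $-h$, which gives $Qh\le Q^nh_n$ on $S_n$.

Given $i\in F_\varepsilon$ and $a\in A(i)$, let $a'$ be a point of $A_n(i)$ nearest to $a$. Since $|h_n|\le Cw$ and $C\ge1$,
$$
\begin{aligned}
(r+Qh)(i,a,\pi^2)&\le(r+Q^nh_n)(i,a,\pi^2)\\
&\le(r+Q^nh_n)(i,a',\pi^2)+C\Delta_n(i)\le V_n^*+c_2\varepsilon W(i).
\end{aligned}
$$
Lemma 2.6 and symmetry now give
$$V_n^*-d_2\varepsilon\le\underline V(i)\le\overline V(i)\le V_n^*+d_2\varepsilon\qquad\text{for all }i\in S.\tag{3.6}$$

(i) Fix $\varepsilon>0$. Since $F_\varepsilon$ is finite, (3.3) shows that (3.5), and hence (3.6), holds for all large $n$. As $\varepsilon$ is arbitrary, $\underline V$ and $\overline V$ equal one constant $V^*$, and $V_n^*\to V^*$.

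(ii) Let $\varepsilon$ exceed $C$ times the maximum in (3.4). The second condition in (3.5) is then immediate. The first holds because, for $j>n$,
$$\varepsilon\,(W(j)-W(0))\ge\tfrac12\varepsilon W(j)>2C\sigma_nW(j)\ge2\ell(j).$$
Apply (3.6) and take the infimum over such $\varepsilon$. ∎

### 3.3. Convergence rates and optimal strategies

**Corollary 3.3.** *In Theorem 3.2, let $W=w^\delta$ with $\delta>1$, and use the standard truncation. Suppose that $r(i,\cdot,\cdot)$ and $q_{ij}(\cdot,\cdot)$ are Lipschitz for $d_A+d_B$, with constants $L_i$ and $L_{ij}$. If $n\ge n_0$ and a number $\eta_n$ satisfies*
$$\rho_n(i)\Big(L_i+2w(n)\sum_{j<n}L_{ij}\Big)\le\eta_n\,w(i)^\delta\qquad\text{for all }i\in S_n,\tag{3.7}$$
*then*
$$|V_n^*-V^*|\le Cd_2\max\{4\,w(n+1)^{1-\delta},\ \eta_n/c_2\}.$$
*In particular, for $0<\beta\le\delta-1$, grids with $\eta_n=O(w(n)^{-\beta})$ give an error $O(w(n)^{-\beta})$.*

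**Proof.** Here $\sigma_n=w(n+1)^{1-\delta}$. Since $q^n_{in}=-\sum_{j<n}q_{ij}$, the left side of (3.7) is at least $\Delta_n(i)$. Now use (3.4). ∎

The order $w(n)^{2-\delta}$ mentioned in the introduction is the case $\beta=\delta-2$. All average payoffs in $\mathcal G$ and $\mathcal G_n$ are at most $Md_1/c_1$ in absolute value. So, with a larger constant, these rates also hold for the upper and lower values of the finitely many games with $n<n_0$.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, suppose that optimal stationary strategies of one player in $\mathcal G_n$ converge weakly at each state along a subsequence. Then the limit is optimal in $\mathcal G$.*

**Proof.** By symmetry, consider $\pi_n^2\to\pi^2$. The inequalities used to prove Lemma 3.1 survive averaging over $b$. The lemma therefore applies to the finite game in which the only action of player 2 at $i$ is $\pi^2_n(\cdot|i)$. That game has value $V_n^*$, because $\pi_n^2$ is optimal. We obtain $h_n'$ with $h'_n(0)=0$, $|h_n'|\le\ell$, and
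$$(r+Q^nh_n')(i,a,\pi_n^2)\le V_n^*\qquad\text{for }i\in S_n,\ a\in A_n(i).$$
Along a further subsequence, $h_n'\to h$ pointwise. By (3.2), $r+Q^nh_n'$ converges uniformly on each $A(i)\times B(i)$ to the continuous function $r+Qh$. Approximating $a\in A(i)$ by points of $A_n(i)$ gives $(r+Qh)(i,a,\pi^2)\le V^*$. Now apply Lemma 2.6 for every $\varepsilon>0$. ∎

Such subsequences exist by compactness, so both players have optimal stationary strategies in $\mathcal G$.

**Remark 3.5.** The games $\mathcal G_n$ need not be irreducible. If one wishes to make them so, the following modifications are also covered, for $n\ge n_0$.

(a) Arbitrary extra transitions out of state $n$ may be added. They preserve $Q^nw\le Qw$ and $Q^n\ell\le Q\ell$, since $w$ and $\ell$ attain their maxima over $S_n$ at $n$. So Lemma 3.1 still holds. The proof of Theorem 3.2 uses only the rows $i\in F_\varepsilon$, and it goes through with $S_{n-1}$ in (3.5) and $\sigma_{n-1}$ in (3.4).

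(b) The rates may be replaced by conservative transition rates $\tilde q^n_{ij}$ such that $\sum_j|\tilde q^n_{ij}-q^n_{ij}|w(j)\le\eta w(i)$, where $\eta<c_1$. Put $\kappa=C\eta/(c_1-\eta)$. Lemma 2.4 and its symmetric version, applied to $h_n\pm\kappa w$, place the upper and lower values of the modified game within $\kappa d_1$ of $V_n^*$.

## 4. Applications

### 4.1. A population system

Consider a birth and death process with compact action sets. Let $0<\lambda<\mu$. In state $i$, the birth rate is at most $\lambda(i\vee1)$, the death rate is at least $\mu i$ (and is zero at $0$), and $|r|\le M(i+1)$. Suppose that these three functions are Lipschitz in the actions with constant $L(i+1)$.

Assumption 2.1 holds with
$$w(i)=i+1,\qquad D=\{0\},\qquad c_1=\frac{\mu-\lambda}2,\qquad d_1=\frac{\mu+\lambda}2,$$
so that $f=0$. For $1<z<\mu/\lambda$, Assumption 2.2 holds with
$$W(i)=z^i,\qquad c_2=(z-1)\Big(\frac\mu z-\lambda\Big),\qquad d_2=\frac{\mu(z-1)}z.$$
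For the standard truncation, $\Delta_n(i)\le5L(i+1)^2\rho_n(i)$. If $\rho_n(i)\le z^{i-n}/(i+1)$, then (3.4) gives $|V_n^*-V^*|=O(nz^{-n})$.

### 4.2. Sharpness of the exponent

Fix $\delta>1$, give each player a single action, and put $r(i)=w(i)=2^i$. Let the only transitions be $q_{0j}=j^{-2}2^{-\delta j}$ and $q_{j0}=1$, for $j\ge1$. For $s\in\{1,\delta\}$ we have $Qw^s\le-w^s/2$ away from $0$, and $Qw^s(0)<2$. Hence Corollary 3.3 applies with $\eta_n=0$.

Averaging over a return cycle to $0$ gives
$$V^*=\frac{1+\sum_{j\ge1}q_{0j}2^j}{1+q(0)},\qquad V_n^*=\frac{1+\sum_{j\ge1}q_{0j}2^{j\wedge n}}{1+q(0)}.$$
Since $q(0)\le1$, the term $j=n+1$ alone shows that
$$V^*-V_n^*\ge\frac{w(n+1)^{1-\delta}}{4(n+1)^2}.$$
So the error is not $O(w(n)^{-\beta})$ for any $\beta>\delta-1$.
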